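# On the Existence of Efficient Points in Cone-Closed Cone-Bounded Sets: An Independence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which closed pointed convex cones $K$ in a separable Banach space every nonempty $K$-closed $K$-bounded set has an efficient point. We construct a cone in $\ell^1$, given by a computable system of linear inequalities, for which this holds in Gödel's constructible universe and fails after a Cohen real is added. Hence, if ZFC is consistent, no $\Sigma^1_3$ condition on the cone can be proved in ZFC to be necessary and sufficient. When only convex sets are tested, the class of such cones is $\Pi^1_3$-complete in every separable nonreflexive space, and in no separable reflexive one.

**Key words.** Multiobjective optimization, efficient point, ordering cone, projective hierarchy, independence.

## 1. Introduction

Let $E$ be a real Banach space and let $K\subset E$ be a closed convex cone which is pointed, i.e. $K\cap(-K)=\{0\}$. A point $x$ of a set $A\subset E$ is *efficient* if $A\cap(x-K)=\{x\}$. The set $A$ is *$K$-closed* if $A+K$ is closed, and *$K$-bounded* if $A\subset A_0+K$ for some bounded set $A_0$. We write $\mathbb N=\{0,1,\dots\}$, $E'$ for the dual space, and ZFC for the usual axioms of set theory.

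Existence theorems for efficient points usually pair a class of sets with a condition on the cone (see [2, 11, 16]). For each class of sets one would like to know the exact condition. For compact sets and not necessarily closed cones it was found by Sterna-Karwat [17]. For closed bounded sets Ha [3, Theorem 3.4] proved the sufficiency of property $(**)$: every bounded monotone net converges (see also [4]). In our setting this property is necessary as well (Remarks 3.6).

The third standard class consists of the $K$-closed $K$-bounded sets. Here existence was obtained for nuclear cones by Isac [6] (for minorized sets) and by Postolică [14]. Ha [3, Theorem 3.8] extended this to cones which have $(**)$ together with property $(*)$: the set $(B_1+K)\cap(B_2-K)$ is bounded for all bounded $B_1,B_2$. Let us say that $K$ has property

- (EP) if every nonempty $K$-closed $K$-bounded set has an efficient point;
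- (EP$_c$) if every nonempty convex $K$-closed $K$-bounded set has an efficient point.

It is natural to try to weaken $(*)$ and $(**)$ until a necessary and sufficient condition is reached. In this paper we show that no condition of the customary kind can achieve this.

To make this precise, let $E$ be separable and let $\mathcal M(E)$ be the compact metrizable space of sequences $M=(M_n)$ in the unit ball of $E'$, with the product of the weak* topologies. Every closed convex cone has the form
$$K_M=\{x\in E: M_n(x)\ge0\text{ for all }n\}.$$
For $E=\ell^1$, $M$ is an infinite matrix. A condition on $M$ is $\Sigma^1_n$ if it consists of $n$ alternating blocks of quantifiers over Polish spaces, the first existential, followed by a Borel condition. Its negation is $\Pi^1_n$. The quantifiers may range over vectors, sequences, functionals or closed sets. For instance, $(*)$ and $(**)$ are $\Pi^1_1$, and nuclearity is $\Sigma^1_2$. The definitions of (EP) and (EP$_c$) are $\Pi^1_3$.

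Theorem 3.4 gives a computable matrix $M$ such that $K_M\subset\ell^1$ is pointed, has nonempty interior, and has (EP) if and only if every sequence of natural numbers is eventually dominated by a constructible one. If ZFC is consistent, it follows that ZFC does not decide whether this cone has (EP), and that no $\Sigma^1_3$ formula is provably equivalent to (EP). The same is true for (EP$_c$).

Theorem 3.5 shows that (EP$_c$) is $\Pi^1_3$-complete in every separable nonreflexive space, so that none of the three quantifiers in its definition can be removed. For (EP) we prove $\Sigma^1_2$-hardness in these spaces, and $\Pi^1_3$-completeness under the axiom of constructibility $V=L$.

The use of projective lower bounds to exclude simple characterizations is an established method [1]. The closest earlier results known to us are due to Kaufman. He found a $\Sigma^1_2$-complete class of closed bounded convex sets in $c_0$ in connection with extreme points [8], and realized analytic sets through nearest point problems in nonreflexive spaces [9]. Proposition 2.2 follows his idea of coding an analytic set by attainment. The set in Proposition 3.2 is modelled on Hopf's formula for Hamilton–Jacobi equations [5].

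Section 2 associates a cone with an analytic set of sequences. Section 3 relates the existence of efficient points to this analytic set and derives the main theorems.

## 2. A Class of Cones

Throughout this section $X$ is a separable nonreflexive Banach space and $S\subset\mathbb R^{\mathbb N}$ is an analytic (i.e. $\Sigma^1_1$) set. We construct a cone in $\mathbb R^2\times X$ as an intersection of half-spaces indexed by pairs $(\pi,\omega)$ of sequences. The boundary of such a half-space will meet the cone in more than a ray only if $\pi\in S$.

DEFINITION 2.1. A function $\gamma:\mathbb R^{\mathbb N}\to[-1,1]$ is *elementary* if it depends on finitely many coordinates and has a bounded Lipschitz gradient.

PROPOSITION 2.2. *There are functionals $f_j\in X'$ with $\|f_j\|\le1$, elementary functions $\gamma_j$, and bounded biorthogonal sequences $(z_i)\subset X$, $(z_i^*)\subset X'$ such that:*

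(a) *every pair $(f_j,\gamma_j)$ is repeated infinitely often;*

(b) *$f_j(z_i)=0$ for all $i,j$, and the $f_j$ and $z_i^*$ together separate the points of $X$;*

(c) *$\pi\in S$ if and only if some $y\in X$ satisfies $f_j(y)\le\gamma_j(\pi)$ for all $j$. In that case $y$ can be chosen with $z_i^*(y)=0$ for all $i$.*

*Proof.* By the theorem of Singer and Pełczyński [13, 15], a nonreflexive Banach space contains a bounded basic sequence $(x_n)$ for which some $f\in X'$ satisfies $f(x_n)=1$ for all $n$. Since $\inf\|x_n\|>0$, the coefficient functionals extend to a bounded sequence $(x_n^*)\subset X'$. Let $\nu$ be a bijection from the set of finite sequences of natural numbers onto $\mathbb N$. Put
$$z_i=x_{3i+1}-x_{3i+2},\qquad z_i^*=x^*_{3i+1},\qquad y_s=x^*_{3\nu(s)}(y)\quad(y\in X).$$

The set $S$ is the projection of a closed subset of $\mathbb R^{\mathbb N}\times\mathbb N^{\mathbb N}$. Write the complement of this closed set as a countable union of basic open sets. We obtain finite sequences $s_n$ and rational polynomials $q_n(\pi)=r_n-\sum_{i\le d_n}(\pi_i-c_{ni})^2$ such that $\pi\in S$ if and only if there is $\beta\in\mathbb N^{\mathbb N}$ with
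$$q_n(\pi)\le0\quad\text{whenever $s_n$ is an initial segment of }\beta.\tag{1}$$

Consider the following conditions on $y\in X$, for all $i,k,n,s$, where $s^\frown i$ is $s$ followed by $i$:
$$y\in\overline{\operatorname{span}}\{x_n\},\qquad (x^*_{3i+1}+x^*_{3i+2})(y)=0,\qquad f(y)\ge1,\tag{2}$$
$$y_s\ge0,\qquad y_\emptyset\le\tfrac12,\qquad \sum_{i\le k}y_{s^\frown i}\le\tfrac12y_s,\tag{3}$$
$$y_{s_n}\le\exp\big(-k\max\{q_n(\pi),0\}^2\big).\tag{4}$$
Since $X$ is separable, the first condition amounts to countably many linear equations. After division by suitable constants, the whole system can be listed as $f_j(y)\le\gamma_j(\pi)$, with $\|f_j\|\le 1$, with $\gamma_j$ elementary, and with each inequality repeated infinitely often.

All these functionals vanish at every $z_i$. If they and the $z_i^*$ vanish at $y$, then $y$ lies in the closed span of $(x_n)$ and has zero coefficients. This proves (a) and (b).

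If $\beta$ satisfies (1), then $y=\sum_n2^{-n-1}x_{3\nu(\beta|n)}$ solves the system, and $z_i^*(y)=0$ for all $i$.

Conversely, let $y$ be a solution. By (2), $\sum_sy_s=f(y)\ge1$. By (3), the sum of the $y_s$ over all $s$ of length $n$ is at most $2^{-n-1}$. Hence equality holds at every level, so that $y_\emptyset=\frac12$ and $\sum_iy_{s^\frown i}=\frac12y_s$ for all $s$. We can therefore choose $\beta$ inductively with $y_{\beta|n}>0$ for all $n$. Letting $k\to\infty$ in (4) gives (1). ∎

Choose integers $L_j\ge1$ bounding the Euclidean norm and the Lipschitz constant of $\nabla\gamma_j$, and put $\lambda_j=8^{-j-2}/L_j$. Let $\mathcal H=\ell^2\times\ell^2$, with Hilbert norm $|\cdot|$ and inner product $\langle\cdot,\cdot\rangle$. Define a bounded operator $J:X\to\mathcal H$ by $Jy=(\xi,w)$, where
$$\xi_j=4^{-j}z^*_{2j}(y),\qquad w_j=\lambda_j\big(f_j(y)+2^{-j}z^*_{2j+1}(y)\big).$$
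If $Jy=0$, then $f_j(y)\to0$, so all $f_j(y)$ vanish by (a). Then all $z_i^*(y)$ vanish, and $y=0$. From now on we identify $X$ with $J(X)$, keeping its own norm $\|\cdot\|$.

COROLLARY 2.2.1. (i) *If $(\xi,w)\in X$, then $\xi_j=O(4^{-j})$ and $w_j=O(8^{-j})$.*

(ii) *If $\sum4^j|\xi_j|<\infty$ and $w$ has finite support, then $(\xi,w)\in X$. Moreover $\|(\xi,0)\|\le C\sum4^j|\xi_j|$ for a constant $C$.*

(iii) *If $\pi\in S$, there is $(0,w)\in X$ with $w_j\le\lambda_j\gamma_j(\pi)$ for all $j$.*

(iv) *If some $(\xi,w)\in X$ satisfies $w_j\le\lambda_j\gamma_j(\pi)$ for all large $j$, then $\pi\in S$.*

*Proof.* Assertion (i) is clear. For (ii), note that $Jz_{2j}=(4^{-j}\delta_j,0)$ and $Jz_{2j+1}=(0,2^{-j}\lambda_j\delta_j)$, where $\delta_j$ is the $j$th unit vector. Assertion (iii) follows from (c). In (iv) we have $f_j(y)\le\gamma_j(\pi)+O(2^{-j})$, where $Jy=(\xi,w)$. Passing to the limit along the repetitions of a fixed pair removes the error term, and (c) applies. ∎

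For $m=(\pi,\omega)\in\mathcal H$ put
$$\rho_j(\omega)=\sum_{i\ge j}\omega_i^2,\qquad N_j(\omega)=\sqrt{\omega_j^2+\rho_j(\omega)^2}-\omega_j,$$
$$H(m)=\tfrac12|m|^2+\sum_j\lambda_j\gamma_j(\pi)\sin\omega_j+\sum_j2^{-j}N_j(\omega),$$
and let
$$I_j(\pi)=[\lambda_j\gamma_j(\pi)-2^{1-j},\ \lambda_j\gamma_j(\pi)].$$

PROPOSITION 2.3. (i) *$H$ is continuous, $H-\frac14|\cdot|^2$ is convex, and $H(m)\ge\frac12|m|^2-1$.*

(ii) *If $\omega$ has infinite support, the subdifferential $\partial H(m)\subset\mathcal H$ is a single point.*

(iii) *Let $\omega$ have finite support, and let $n$ be the least integer with $\omega_j=0$ for all $j\ge n$. Then there are numbers $\bar w_j$ $(j<n)$ and a sequence $\bar\xi$, differing from $\pi$ in finitely many coordinates, such that*
$$\partial H(m)=\{(\bar\xi,w): w_j=\bar w_j\text{ for }j<n,\ \ w_j\in I_j(\pi)\text{ for }j\ge n\}.$$

*Proof.* The first series is bounded in modulus by $1$, and its gradient is Lipschitz with constant at most $\sum4\lambda_jL_j\le\frac12$. Each $N_j$ is convex, because $\rho_j$ is convex and nonnegative. Also $N_j(\omega)\ge|\omega_j|-\omega_j\ge0$ and $N_j(0)=0$, and the $N_j$ are Lipschitz on bounded sets uniformly in $j$. This gives (i), and shows that directional derivatives may be computed term by term.

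The function $N_j$ is differentiable wherever $\rho_j>0$, which gives (ii).

In case (iii), $\rho_j(\omega)>0$ exactly for $j<n$. For $j\ge n$ we have $\rho_j(\omega+s\eta)=s^2\rho_j(\eta)$. Hence the derivative of $2^{-j}N_j$ at $\omega$ in the direction $\eta$ is $2^{-j}(|\eta_j|-\eta_j)$, the support function of $[-2^{1-j},0]$.

The sum of the remaining terms of $H$ is differentiable at $m$. Its gradient in $\pi$ is
$$\bar\xi=\pi+\sum_{j<n}\lambda_j\sin\omega_j\,\nabla\gamma_j(\pi).$$
For $j\ge n$ its derivative in $\omega_j$ is $\lambda_j\gamma_j(\pi)$, since all other contributions are multiples of $\omega_j$. The formula follows. ∎

DEFINITION 2.4. For $e=(t,\tau,v)\in E=\mathbb R^2\times X$ let
$$\hat e(m)=t+\tau H(m)-\langle m,v\rangle\qquad(m\in\mathcal H).$$
We call $K=\{e\in E:\hat e\ge0\text{ on }\mathcal H\}$ a *cone associated with* $S$.

Let $h(u)=\sup_m(\langle m,u\rangle-H(m))$ be the conjugate of $H$. Since $H$ is continuous and strongly convex, the supremum is attained at a unique point $m(u)$, characterized by $u\in\partial H(m(u))$. Moreover $h$ is Fréchet differentiable on $\mathcal H$ with gradient $m(u)$. For $u\in X$ put
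$$k(u)=(h(u),1,u).$$
The function $\widehat{k(u)}$ is nonnegative and vanishes exactly at $m(u)$.

PROPOSITION 2.5. *$K$ is a closed pointed convex cone, $e_0=(2,1,0)$ is an interior point of $K$, and*
$$K=\{(t,0,0)+s\,k(u): t\ge0,\ s\ge0,\ u\in X\}.$$

*Proof.* The set $K$ is an intersection of closed half-spaces through the origin. Let $e=(t,\tau,v)$. If $\tau<0$, then $\hat e$ is unbounded below. If $\tau=0$, then $e\in K$ means $v=0$ and $t\ge0$. If $\tau>0$, it means $t\ge\tau h(v/\tau)$. This gives the description of $K$ and its pointedness. Finally, $h$ is continuous and $h(0)\le1$, so $e_0$ is an interior point. ∎

## 3. Existence and Independence Theorems

We shall use the cones of Section 2 for sets $S$ of the following form.

DEFINITION 3.1. For an analytic set $\Gamma\subset\mathbb R^2$, let $S_\Gamma$ consist of all $\pi\in\mathbb R^{\mathbb N}$ for which there is $a\in\mathbb R$ with
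$$\pi_j=8^{-j}a\ \text{ for all large }j,\qquad (a,\pi_0)\in\Gamma.$$
This set is analytic. We denote by $K_\Gamma$ any cone associated with it.

The next two propositions give a sufficient and a necessary condition on $\Gamma$ for existence to fail.

PROPOSITION 3.2. *If $\{a\}\times\mathbb R\subset\Gamma$ for some $a$, then $K=K_\Gamma$ does not have* (EP$_c$).

*Proof.* Put
$$g(m)=\sum_j2^{-j}|\pi_j-8^{-j}a|+\sum_j4^{-j}\omega_j,\qquad A=\{e\in E:\hat e+g\ge0\text{ on }\mathcal H\}.$$
The set $A$ is closed and convex, and $A+K=A$. The function $g$ is convex and Lipschitz, while $\hat e_0(m)\ge1+\frac12|m|^2$. Hence $|g|\le c\,\hat e_0$ for some $c>0$, and
$$ce_0\in A\subset-ce_0+K.$$
So $A$ is nonempty, $K$-closed and $K$-bounded.

Fix $e=(t,\tau,v)\in A$, with $v=(\xi,w)$, and put $F=\hat e+g$. We show that $e$ is not efficient.

If $\tau<0$, then $F$ is unbounded below. The same is true if $\tau=0$, for then $F$ is affine in $\omega_j$ with slope $4^{-j}-w_j$, which is nonzero for large $j$. Thus $\tau>0$. The function $F$ is therefore strongly convex and attains its minimum at a point $m=(\pi,\omega)$.

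*Step 1: $\omega$ has finite support.* Choose $n$ such that
$$|w_j|+\tau\lambda_j<4^{-j}\le\tau2^{-j}\qquad(j\ge n).$$
Let $m'=(\pi,\omega')$ be obtained from $m$ by setting $\omega_j=0$ for $j\ge n$. Then $N_j(\omega')\le N_j(\omega)$ for $j<n$, and $N_j(\omega')=0$ for $j\ge n$. Consequently
$$0\ge F(m)-F(m')\ge\sum_{j\ge n}\Big[\tau2^{-j}(|\omega_j|-\omega_j)+(4^{-j}-w_j)\omega_j-\tau\lambda_j|\omega_j|\Big].$$
By the choice of $n$, each bracket is positive unless $\omega_j=0$. Hence $\omega_j=0$ for $j\ge n$.

*Step 2: $\pi\in S_\Gamma$.* By the sum rule for subdifferentials,
$$v=\tau\bar u+(\theta,\theta'),\qquad \bar u=(\bar\xi,\bar w)\in\partial H(m),\quad(\theta,\theta')\in\partial g(m).\tag{5}$$
Here $\theta'_j=4^{-j}$, and $\theta_j=2^{-j}\operatorname{sgn}(\pi_j-8^{-j}a)$ whenever $\pi_j\ne8^{-j}a$. For large $j$, Proposition 2.3 gives $\bar\xi_j=\pi_j$, so that
$$\xi_j-\tau8^{-j}a=\tau(\pi_j-8^{-j}a)+\theta_j.$$
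The left side is $O(4^{-j})$. The right side has modulus greater than $2^{-j}$ if $\pi_j\ne8^{-j}a$. Therefore $\bar\xi_j=\pi_j=8^{-j}a$ for all large $j$. Since $(a,\pi_0)\in\Gamma$, we have $\pi\in S_\Gamma$.

*Step 3: a smaller point of $A$.* Take $(0,w^0)\in X$ as in Corollary 2.2.1(iii). Then $w^0_j\le\lambda_j\gamma_j(\pi)$ and $w^0_j=O(8^{-j})$. By (5),
$$2\bar w_j-w_j^0=-\frac2\tau\,4^{-j}+O(8^{-j}).$$
Hence there is $n'\ge n$ such that both $w_j^0$ and $2\bar w_j-w_j^0$ lie in $I_j(\pi)$ for $j\ge n'$.

Let $u=(\bar\xi,w')$, where $w'_j=\bar w_j$ for $j<n'$ and $w'_j=w^0_j$ for $j\ge n'$. Corollary 2.2.1(ii), applied to $u-(0,w^0)$, shows that $u\in X$. By Proposition 2.3, both $u$ and $2\bar u-u$ belong to $\partial H(m)$.

Put $k=\frac\tau2k(u)\in K\setminus\{0\}$. Then $\hat k(m)=0$. Up to a constant, $F-\hat k$ equals the convex function
$$\tfrac\tau2H-\langle\,\cdot\,,v-\tfrac\tau2u\rangle+g.$$
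By (5), one of its subgradients at $m$ is
$$\tfrac\tau2(2\bar u-u)-v+\tfrac\tau2u+(\theta,\theta')=0.$$
Thus $F-\hat k\ge F(m)\ge0$ on $\mathcal H$, which means that $e-k\in A$. ∎

PROPOSITION 3.3. (i) *If $K=K_\Gamma$ does not have* (EP), *then $\Gamma$ contains a compact set whose projection on the second axis contains a nondegenerate interval.*

(ii) *If $K$ does not have* (EP$_c$), *then there are a nondegenerate interval $I$ and a continuous function $a:I\to\mathbb R$ with $(a(b),b)\in\Gamma$ for all $b\in I$.*

*Proof.* Let $A$ be a nonempty $K$-closed $K$-bounded set without efficient points, convex in case (ii). Since $A$ and $A+K$ have the same efficient points, we may assume that $A$ is closed and $A+K=A$. Since $e_0$ is interior to $K$, we have $A\subset-ce_0+K$ for some $c>0$. In particular the coordinate $\tau$ is bounded below on $A$.

Fix $(t_*,\tau_*,v_*)\in A$ and put
$$\varphi(v)=\inf\{t:(t,\tau_*+1,v)\in A\}\qquad(v\in X).$$
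For all $m\in\mathcal H$,
$$\langle m,v\rangle-2c-(\tau_*+1+c)H(m)\le\varphi(v)\le t_*+h(v-v_*).\tag{6}$$
Thus $\varphi$ is finite. As $A$ is closed, the infimum is attained and $\varphi$ is lower semicontinuous on $X$. In case (ii), $\varphi$ is convex.

*Step 1: for each $v\in X$ there is $m=(\pi,\omega)$ with $\pi\in S_\Gamma$ such that*
$$\varphi(v+d)\le\varphi(v)+\langle m,d\rangle+o(\|d\|)\qquad(d\in X,\ d\to0).\tag{7}$$

Let $e=(\varphi(v),\tau_*+1,v)$. Suppose that $e-(t,0,0)-s\,k(u)\in A$ with $t,s\ge0$. Then $e-(t,0,0)\in A$, so $t=0$. By Proposition 2.5, every nonzero $k\in K$ with $e-k\in A$ therefore has the form $s\,k(u)$ with $s>0$.

Since $e$ is not efficient, such a $u$ exists. Take the largest $s>0$ with $e-s\,k(u)\in A$. It exists because $A$ is closed and $\tau$ is bounded below on $A$. This new point is not efficient either, so $e-s\,k(u)-k'\in A$ for some nonzero $k'\in K$. Then also $e-k'\in A$. Applying the preceding observation to $k'$ and to $s\,k(u)+k'$, we get
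$$k'=s'k(u'),\qquad s\,k(u)+s'k(u')=s''k(u''),$$
with $s',s''>0$. By the maximality of $s$, $u'\ne u$.

The nonnegative functions $\widehat{k(u)}$ and $\widehat{k(u')}$ must both vanish at $m=m(u'')$. Hence $m=m(u)=m(u')$, and $\partial H(m)$ contains the distinct points $u,u'\in X$. Write $m=(\pi,\omega)$. By Proposition 2.3, $\omega$ has finite support, and the $w$-coordinates of $u$ lie in $I_j(\pi)$ for large $j$. Corollary 2.2.1(iv) gives $\pi\in S_\Gamma$.

Finally, $e-s\,k(u)+s\,k(u+d/s)\in A$, so
$$\varphi(v+d)\le\varphi(v)+s\big(h(u+d/s)-h(u)\big).$$
This implies (7).

*Step 2: a compact set of minimizers.* Let
$$\Psi(\xi)=\sum_{j\ge1}64^j\xi_j^2,\qquad V=\{\xi:\Psi(\xi)<\infty\},\qquad V_r=\{\xi:|\xi_0|+\Psi(\xi)\le r\}.$$
Each $V_r$ is compact for coordinatewise convergence. On $V_r$ we have $|\xi_j|\le\sqrt r\,8^{-j}$ for $j\ge1$. By Corollary 2.2.1(ii), the map $\xi\mapsto(\xi,0)$ is therefore continuous from $V_r$ into $X$.

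For $b\in[0,1]$ define
$$\Phi_b(\xi)=\varphi(\xi,0)+\Psi(\xi)-b\xi_0\qquad(\xi\in V).$$
Taking $m=(\pm2\delta_0,0)$ in (6) gives $\Phi_b(\xi)\ge|\xi_0|+\Psi(\xi)-C$, with $C$ independent of $b$. Also $\Phi_b(0)=\varphi(0)$. By lower semicontinuity, every $\Phi_b$ attains its minimum on $V$, and all the minimizers lie in a single $V_r$. The set
$$Q=\{(b,\xi)\in[0,1]\times V_r:\Phi_b(\xi)\le\Phi_b(\xi')\text{ for all }\xi'\in V\}$$
is closed, hence compact, and it projects onto $[0,1]$.

*Step 3: conclusion.* Let $(b,\xi)\in Q$, and take $m=(\pi,\omega)$ from Step 1 for $v=(\xi,0)$. Compare $\Phi_b(\xi)$ with $\Phi_b(\xi+s\delta_j)$ for small $s$ of both signs. By (7),
$$\pi_0=b,\qquad \pi_j=-2\cdot64^j\xi_j\quad(j\ge1).$$
Put $a_j(\xi)=-2\cdot512^j\xi_j$ for $j\ge1$. Since $\pi\in S_\Gamma$, the sequence $a_j(\xi)$ is eventually equal to a number $a$ with $(a,b)\in\Gamma$. Therefore the compact sets
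$$\Gamma_n=\{(a_n(\xi),b):(b,\xi)\in Q,\ a_j(\xi)=a_n(\xi)\text{ for all }j\ge n\},\qquad n\ge1,$$
are contained in $\Gamma$, and their projections on the second axis cover $[0,1]$. By Baire's theorem, one of these projections contains a nondegenerate interval. This proves (i).

If $\varphi$ is convex, any two minimizers of $\Phi_b$ have the same coordinates $\xi_j$, $j\ge1$, because $\Psi$ is strictly convex in these coordinates. Then $\Gamma_n$ is the graph of a function of $b$. A function with compact graph is continuous, which proves (ii). ∎

We now identify $\mathbb N^{\mathbb N}$ with the set $\mathbb I$ of irrational numbers in $(0,1)$ by means of continued fractions. Write $a\le^*d$ if $a(n)\le d(n)$ for all large $n$. A set $D\subset\mathbb N^{\mathbb N}$ is *dominating* if for each $a\in\mathbb N^{\mathbb N}$ there is $d\in D$ with $a\le^*d$.

For $c\in\mathbb N^{\mathbb N}$ put $c'(n)=c(2n)$. Every $\Sigma^1_2$ set $D$ can be written as $\{c':c\in C\}$ with $C\subset\mathbb I$ coanalytic. Let
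$$\Gamma(D)=\{(a,b)\in\mathbb I\times\mathbb R:\text{ there is no }r\in\mathbb Q\text{ with }b+r\in C\text{ and }a\le^*(b+r)'\}.\tag{8}$$
This set is analytic.

COROLLARY 3.3.1. *For the cone $K_{\Gamma(D)}$, each of* (EP) *and* (EP$_c$) *holds if and only if $D$ is dominating.*

*Proof.* If no member of $D$ dominates $a$, then $\{a\}\times\mathbb R\subset\Gamma(D)$. By Proposition 3.2 both properties fail.

Suppose that $D$ is dominating and (EP) fails. By Proposition 3.3, $\Gamma(D)$ contains a compact set $Z$ whose second projection contains a nondegenerate interval $I$. The first projection of $Z$ is a compact subset of $\mathbb N^{\mathbb N}$, hence is bounded coordinatewise by one sequence. So there is $c\in C$ such that $a\le^*c'$ for all $(a,b)\in Z$. Choose $r\in\mathbb Q$ with $b=c-r\in I$, and then $a$ with $(a,b)\in Z$. This contradicts (8). ∎

We need three classical facts about Gödel's constructible universe $L$ and forcing (see [7, Chaps. 15 and 25] and [12, Section 5A]).

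- **F1.** The set $\mathbb N^{\mathbb N}\cap L$ is defined by a $\Sigma^1_2$ formula without parameters. If $V=L$, then $\mathbb N^{\mathbb N}$ has a well-ordering $\le_L$ with countable proper initial segments such that $\Sigma^1_2$ relations are closed under the quantifier $\forall a\le_Ld$.
- **F2.** A Cohen real in $\mathbb N^{\mathbb N}$ is not eventually dominated by any sequence of the ground model.
- **F3.** A true $\Sigma^1_3$ statement remains true in every forcing extension. This follows from Shoenfield's absoluteness theorem.

A matrix is *computable* if one algorithm computes each of its entries to any prescribed accuracy. Our main result is the following.

THEOREM 3.4. *There is a computable matrix $M^0\in\mathcal M(\ell^1)$ for which ZFC proves that $K_{M^0}$ is a closed pointed convex cone with nonempty interior, and that the following assertions are equivalent:*

(i) *every nonempty $K_{M^0}$-closed $K_{M^0}$-bounded set has an efficient point;*

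(ii) *every nonempty convex $K_{M^0}$-closed $K_{M^0}$-bounded set has an efficient point;*

(iii) *$\mathbb N^{\mathbb N}\cap L$ is dominating.*

*These assertions hold if $V=L$ and fail after a Cohen real is added. Thus, if ZFC is consistent, they can be neither proved nor refuted in ZFC.*

*Proof.* Take $X=\ell^1$, so that $E=\mathbb R^2\times X=\ell^1$. In Proposition 2.2 let $(x_n)$ be the unit vector basis, $f$ the sum functional, and $\nu$ a computable bijection. Put $D=\mathbb N^{\mathbb N}\cap L$ and $K=K_{\Gamma(D)}$. The asserted properties and equivalences follow from Proposition 2.5 and Corollary 3.3.1. Assertion (iii) is obvious if $V=L$, and fails in a Cohen extension by F2.

It remains to describe $K$ by a computable matrix. By F1 and (8), $S_{\Gamma(D)}$ is defined by a $\Sigma^1_1$ formula without parameters. The normal form of such formulas presents it, provably in ZFC, as the projection of an effectively closed set. Hence the sequence $(q_n,s_n)$ in (1) can be taken computable.

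The first condition in (2) is now vacuous. The remaining system is explicit, so its enumeration and the bounds $L_j$ can be chosen computably. The operator $J$ then has a computable rational matrix.

Let $(m_n)$ be a computable enumeration of the finitely supported rational points of $\mathcal H$. These points are dense, so
$$K=\{e:\hat e(m_n)\ge0\text{ for all }n\}.\tag{9}$$
The coefficients of the $n$th inequality are $1$, $H(m_n)$ and $-\langle m_n,Jx_i\rangle$, $i\in\mathbb N$. The series defining $H(m_n)$ reduce to explicit finite sums. Dividing each row by a computable integer bound for its entries gives $M^0$. ∎

COROLLARY 3.4.1. *Let $\psi(M)$ be a $\Sigma^1_3$ formula without parameters. Suppose ZFC proves that every pointed cone $K_M\subset\ell^1$ satisfying $\psi(M)$ has* (EP$_c$). *Then, under $V=L$, the cone $K_{M^0}$ has* (EP) *but $\psi(M^0)$ is false.*

*In particular, if ZFC is consistent, no such formula is provably equivalent to* (EP) *or to* (EP$_c$), *even for pointed cones in $\ell^1$ with nonempty interior.*

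*Proof.* If $\psi(M^0)$ were true, it would remain true in a Cohen extension by F3. The algorithm defines the same matrix there. Thus $K_{M^0}$ would have (EP$_c$) in the extension, contrary to Theorem 3.4. ∎

We turn to arbitrary separable spaces. Denote by $\mathcal E(E)$ the set of $M\in\mathcal M(E)$ for which $K_M$ is pointed and has (EP). Define $\mathcal E_c(E)$ in the same way with (EP$_c$).

A set is *hard* for a projective class if every subset of the Cantor set belonging to that class is a continuous preimage of it. It is *complete* if it also belongs to the class. A $\Pi^1_n$-hard set is not $\Sigma^1_n$, and a $\Sigma^1_n$-hard set is not $\Pi^1_n$ [10, Section 37].

THEOREM 3.5. *Let $E$ be a separable Banach space. Then $\mathcal E(E)$ and $\mathcal E_c(E)$ are $\Pi^1_3$. Moreover:*

(i) *if $E$ is not reflexive, $\mathcal E_c(E)$ is $\Pi^1_3$-complete;*

(ii) *if $E$ is not reflexive, $\mathcal E(E)$ is $\Sigma^1_2$-hard, and under $V=L$ it is $\Pi^1_3$-complete;*

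(iii) *if $E$ is reflexive, $\mathcal E_c(E)$ is $\Pi^1_2$.*

*Proof.* Pointedness is a $\Pi^1_1$ condition. For (EP) and (EP$_c$) it suffices to test closed sets $A$ with $A+K\subset A$. Represent $A$ as the closure of a sequence $(a_n)$.

Membership in $A$, membership in $K$ and convexity of $A$ are Borel. The inclusion $A+K\subset A$ is $\Pi^1_1$. The set $A$ is $K$-bounded exactly when there are $k_n\in K$ with $\sup\|a_n-k_n\|<\infty$, which is $\Sigma^1_1$. Existence of an efficient point is $\Sigma^1_2$. Quantifying over $(a_n)$ gives a $\Pi^1_3$ condition.

For the lower bounds, write $E=\mathbb R^2\times X$ with $X$ nonreflexive. We first check that the construction depends continuously on parameters. Let $\Delta\subset\mathbb R$ be the Cantor set, and let $\Gamma_p$, $p\in\Delta$, be the sections of an analytic subset of $\Delta\times\mathbb R^2$. Apply Proposition 2.2 once, to the analytic set
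$$\{(p,\pi):p\in\Delta,\ \pi\in S_{\Gamma_p}\}\subset\mathbb R\times\mathbb R^{\mathbb N}.$$
The functions $\gamma_j(p,\cdot)$ then serve for $S_{\Gamma_p}$, with $f_j$, $z_i$, $z_i^*$, $L_j$ and $J$ independent of $p$. In (9) only the coefficients $H(m_n)$ depend on $p$, and they do so continuously. Normalize the rows by constants independent of $p$. We obtain a continuous map $p\mapsto M(p)\in\mathcal M(E)$ with $K_{M(p)}=K_{\Gamma_p}$.

(i) Let $P\subset\Delta$ be $\Pi^1_3$. There is a coanalytic set $C\subset\Delta\times\mathbb I^2$ such that
$$p\in P\iff\forall a\in\mathbb I\ \exists c\in\mathbb I\ \ (p,a,c)\in C.\tag{10}$$
Put
$$\Gamma_p=\{(a,b)\in\mathbb I\times\mathbb R:(p,a,b+r)\notin C\text{ for all }r\in\mathbb Q\}.$$
If $p\notin P$, then $\Gamma_p$ contains a line $\{a\}\times\mathbb R$, and (EP$_c$) fails by Proposition 3.2.

Conversely, suppose that (EP$_c$) fails. Proposition 3.3(ii) gives a continuous function from an interval $I$ into $\mathbb I$, which must be constant. Thus $\{a\}\times I\subset\Gamma_p$ for some $a$. Since $\Gamma_p$ is invariant under rational translations of $b$, it contains $\{a\}\times\mathbb R$, and so $p\notin P$. Hence $p\in P$ if and only if $M(p)\in\mathcal E_c(E)$.

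(ii) If the sets $D_p\subset\mathbb N^{\mathbb N}$ are the sections of a $\Sigma^1_2$ set, then (8) defines the sections $\Gamma(D_p)$ of an analytic set. By Corollary 3.3.1, the set $\{p:D_p\text{ is dominating}\}$ is a continuous preimage of $\mathcal E(E)$.

Given a $\Sigma^1_2$ set $P$, take $D_p=\mathbb N^{\mathbb N}$ for $p\in P$ and $D_p=\emptyset$ otherwise. This proves $\Sigma^1_2$-hardness.

Now assume $V=L$, let $P$ be as in (10), and take
$$D_p=\{d:\forall a\le_Ld\ \exists c\ \ (p,a,c)\in C\}.$$
By F1 these are the sections of a $\Sigma^1_2$ set. If $p\in P$, then $D_p=\mathbb N^{\mathbb N}$. If $p\notin P$, then $D_p$ is countable and so is not dominating.

(iii) Represent closed convex sets $A$ by sequences of closed half-spaces. The closed balls of $E$ are compact and metrizable in the weak topology, which has the same Borel sets as the norm topology. For $n\in\mathbb N$ and integers $r\ge1$, the sets
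$$\{y:\|y\|\le r,\ x-y\in K_M\},\qquad\{y\in A:\|y\|\le r,\ x-y\in K_M,\ M_n(x-y)\ge1/r\}$$
are compact sections of Borel sets. The projection of a Borel set with compact sections is Borel [10, Theorem 18.18]. Hence nonemptiness of these sets is a Borel condition on $(M,A,x)$.

The first family shows that $K_M$-boundedness of $A$ is $\Pi^1_1$. For pointed $K_M$, a point $x\in A$ is efficient exactly when all sets of the second family are empty. Existence of an efficient point is therefore $\Sigma^1_1$, as is nonemptiness of $A$. Quantifying over $A$ gives a $\Pi^1_2$ condition. ∎

REMARKS 3.6.

1. The situation is quite different for sets that are closed and bounded in the usual sense. Suppose that a closed pointed cone in a Banach space fails $(**)$. Then some bounded decreasing sequence does not converge. Such a sequence has at most one cluster point, so it has a subsequence with none. The range of this subsequence is a closed bounded set without efficient points. Thus the conclusion of [3, Theorem 3.4] is equivalent to the $\Pi^1_1$ condition $(**)$. By Theorem 3.5(ii), the existence conclusion of [3, Theorem 3.8] is not even $\Pi^1_2$ in any separable nonreflexive space.

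2. The independence in Theorem 3.4 does not come from placing an undecidable arithmetical sentence in the matrix. Forcing changes neither the entries of $M^0$ nor any of its $\Sigma^1_2$ or $\Pi^1_2$ properties. It supplies a new closed convex set, namely the set $A$ of Proposition 3.2 with a Cohen real as the parameter $a$.

3. The cones constructed here do not have property $(*)$. Indeed, $(-e_0+K)\cap(e_0-K)$ contains every $(0,0,v)\in E$ with $|v|\le1$, and the vectors $(\delta_j,0)=J(4^jz_{2j})$ are unbounded in $X$. Our results therefore leave open whether (EP) has a simple characterization among cones with $(*)$. They also leave open the complexity of (EP) in reflexive spaces, the analogous question for the domination property, and whether $V=L$ can be removed from Theorem 3.5(ii).
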